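\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\Ric}{\operatorname{Ric}}

\title{\textbf{A Short Sub-optimality and Stability Proof for Reduced-Dimensional Reinforcement Learning Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Mukherjee, Bai and Chakrabortty on reinforcement learning (RL) control of linear singularly perturbed systems from slow-state measurements. We assume stable fast dynamics, a slow regulator problem with a stabilizing solution, an initial gain that stabilizes the slow subsystem, and bounded exploration on a fixed time window. We treat the fast dynamics as an $O(\epsilon)$ error in the regression equations, which gives a closed formula for the difference between the learning update and Kleinman's update. Let $\sigma$ be the smallest singular value of the data matrix. If $\epsilon/\sigma$ is small enough, then the iteration converges, every iterate stabilizes the full plant, and the learned value matrix, gain and cost are within $O(\epsilon/\sigma)$ of those of the slow regulator. The original $O(\epsilon)$ bounds follow when the input excites the slow subsystem, and an example shows that this hypothesis cannot be omitted. Under corresponding assumptions, the same argument covers output feedback with a small estimation error and decentralized learning in clustered networks.
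\end{abstract}

\section{Introduction}

Off-policy reinforcement learning (RL) computes a linear quadratic regulator (LQR) from recorded trajectories. The method of \citet{jiang} does so by turning each step of the policy iteration of \citet{kleinman} into a least-squares problem, whose size is quadratic in the state dimension. For singularly perturbed (SP) plants with time-scale ratio $\epsilon$, \citet{mbc} run this method on the slow state alone. Their main result, Theorem~2 of that paper, says that for stable fast dynamics and a bounded, persistently exciting input,
\begin{equation}\label{eq:goal}
P=\bar P+O(\epsilon),\qquad K=\bar K+O(\epsilon),\qquad J=\bar J+O(\epsilon).
\end{equation}
Here $P,K,J$ are the learned value matrix, gain and cost, and bars denote the optimal quantities for the slow subsystem. Their Theorem~3 adds closed-loop stability. Our aim is to prove these results by a shorter route.

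The existing argument compares two experiments, one on the plant and a fictitious one on the slow subsystem. An SP approximation theorem \citep{chow} relates the two trajectories. Three data matrices are then estimated one by one, the errors are propagated by induction over the iterations, and the theorems of Jiang--Jiang and Kleinman identify the fictitious limit. We refer to the form of this argument printed in Appendix~A of \citet{mbc}. For the state-feedback case that paper cites \citet{cdc}, which we have not consulted. The printed induction does not bound its constants uniformly in the iteration number, or show that the perturbed iteration converges. Uniform control of inexact policy iteration was obtained by \citet{pang} through a separate and longer input-to-state stability analysis.

The contribution of this paper is a proof that uses only the real experiment. An exact identity, \eqref{eq:key}, shows that the measured data satisfy the energy balance of the slow subsystem up to $O(\epsilon)$. An exact formula, \eqref{eq:formula}, expresses the learning update as Kleinman's update plus a term proportional to that defect. One contraction argument then handles all iterations, and \eqref{eq:key} is used again for stability and cost. This removes the approximation theorem, the matrix-by-matrix estimates and the input-to-state stability analysis. We prove Kleinman's theorem as well, so the only outside tools are the Lyapunov equation, Gronwall's inequality and the contraction principle. We make explicit two conditions: the excitation must dominate $\epsilon$, and the admissible $\epsilon$ depends on the cost weights. Section~6 shows that neither can be dropped.

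Several ingredients are known. The variable $w$ in \eqref{eq:key} is the leading part of the decoupling transformation of \citet{chang}, and the composite Lyapunov function of Appendix~C is standard in SP theory \citep{kko}. Appendix~A arranges Kleinman's monotonicity argument around one identity. The factorization of the regression for exact data underlies the rank lemma of \citet{jiang}, and the derivative of the pseudo-inverse is due to \citet{golub}. Following the exact iteration for finitely many steps and then arguing locally is the strategy of \citet{pang}. Among recent papers, the closest is \citet{yao}. They isolate a policy-independent data error and prove convergence to a data-dependent fixed point for a different, discounted scheme, and their Remark~4 indicates the same two-stage strategy. \citet{rodriguez} give explicit local error bounds in discrete time.

Section~2 states the problem, and Section~3 treats the state-feedback design. Sections~4 and~5 carry the result over to the output-feedback and decentralized designs. Section~6 contains two examples and Section~7 concludes. Three of the proofs are placed in the Appendix.

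\textbf{Notations:} $\norm{\cdot}$ is the Euclidean norm of a vector, the Frobenius norm of a matrix or pair of matrices, and the induced norm of a linear map between such spaces. $Z^\dagger=(Z^TZ)^{-1}Z^T$ for an injective map $Z$, and $Dg$ is the derivative of $g$. For the input weight $R$ we write $[E]=E^TRE$. The letter $C$ denotes a constant that may change between occurrences, but never depends on $\epsilon$ or on the iteration number.

\section{Problem Formulation}

Consider the plant
\begin{equation}\label{eq:plant}
\dot y=A_{11}y+A_{12}z+B_1u,\qquad \epsilon\dot z=A_{21}y+A_{22}z+B_2u,
\end{equation}
with slow state $y\in\mathbb R^r$, fast state $z\in\mathbb R^{n-r}$, input $u\in\mathbb R^m$ and $0<\epsilon\le1$. Write $x=(y,z)$. The six coefficient matrices are fixed and unknown, and only $y$ and $u$ are measured.

\medskip\noindent\textit{Assumption 1:} $A_{22}$ is Hurwitz.

\medskip
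Put $H=A_{12}A_{22}^{-1}$, $A_s=A_{11}-HA_{21}$ and $B_s=B_1-HB_2$. The slow subsystem is $\dot y_s=A_sy_s+B_su$, with $y_s(0)=y(0)$. Let $\Omega$ be the open set of gains $K$ for which $A_s-B_sK$ is Hurwitz, and let
\[
\Ric(P)=A_s^TP+PA_s+Q-PB_sR^{-1}B_s^TP.
\]

\noindent\textit{Assumption 2:} $Q\succeq0$, $R\succ0$, and an initial gain $K_0\in\Omega$ is given. The equation $\Ric(\bar P)=0$ has a symmetric solution with $\bar K:=R^{-1}B_s^T\bar P\in\Omega$.

\medskip
Given $K_0$, such a solution exists whenever $(A_s,Q^{1/2})$ is detectable, in particular for $Q\succ0$. Data are recorded under an exploration input $u=u_0$ on fixed intervals $\mathcal T_i=[t_i,t_i+h]\subset[0,t_f]$, $i=1,\dots,l$.

\medskip\noindent\textit{Assumption 3:} The input $u_0$ is measurable. During exploration, $\norm{x(0)}\le\mu$ and $\norm{u_0(t)}\le\mu(1+\norm{y(t)})$ on $[0,t_f]$, where $\mu$ is independent of $\epsilon$.

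\medskip
This allows any bounded input, with or without an added linear feedback of $y$.

\medskip\noindent\textbf{P1.} From these data, find a gain $K$ such that $u=-Ky$ stabilizes \eqref{eq:plant} and, from any initial state $x_0=(y_0,z_0)$, the cost
\[
J=\int_0^\infty(y^TQy+u^TRu)\,dt
\]
is close to the optimal cost $\bar J=y_0^T\bar Py_0$ of the slow subsystem.

\section{Reduced-Dimensional State Feedback RL}

Given a gain $K$, consider the following $l$ linear equations in a symmetric $r\times r$ matrix $P$ and an $m\times r$ matrix $L$:
\begin{equation}\label{eq:reg}
y^TPy\Big|_{t_i}^{t_i+h}+\int_{\mathcal T_i}\Big(y^T(Q+[K])y-2(u_0+Ky)^TRLy\Big)dt=0,\qquad i=1,\dots,l.
\end{equation}
This is the update equation in Algorithm~1 of \citet{mbc}, written without Kronecker products.

\begin{algorithm}[h]
\caption{RL from the slow state \citep{mbc}}
\textbf{Step 1 - Data:} Apply $u_0$, and record $y$ and $u_0$ on $\mathcal T_1,\dots,\mathcal T_l$.\\
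\textbf{Step 2 - Iteration:} For $k=0,1,\dots$, let $(P_k,K_{k+1})$ be the least-squares solution $(P,L)$ of \eqref{eq:reg} with $K=K_k$.\\
\textbf{Step 3 - Control:} Apply $u=-K_\infty y$, where $(P_\infty,K_\infty)=\lim_k(P_k,K_k)$.
\end{algorithm}

The data define two linear maps into $\mathbb R^l$. For symmetric $S,P$ and for $N\in\mathbb R^{m\times r}$, put
\begin{equation}\label{eq:DE}
\cD(S,N)_i=\int_{\mathcal T_i}(y^TSy+2u_0^TNy)\,dt,\qquad
\cE(P)_i=y^TPy\Big|_{t_i}^{t_i+h}-2\int_{\mathcal T_i}y^TP(A_sy+B_su_0)\,dt.
\end{equation}
Let $\sigma=\min\{\norm{\cD(S,N)}:\norm{(S,N)}=1\}$, which can be computed from the data. The rank condition of the original algorithm, $\operatorname{rank}(I_{yy}\;\,I_{yu_0})=r(r+1)/2+rm$, says exactly that $\sigma>0$. The map $\cE$ is the defect in the energy balance of the slow subsystem.

We also need Kleinman's iteration. Let $\cL_K(P)=(A_s-B_sK)^TP+P(A_s-B_sK)$. For $K\in\Omega$ this operator is invertible, and $\cL_K(P)\preceq0$ implies $P\succeq0$. Define smooth functions $\Pi$ and $g$ on $\Omega$ by
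\begin{equation}\label{eq:klein}
\cL_K(\Pi(K))+Q+[K]=0,\qquad g(K)=R^{-1}B_s^T\Pi(K),
\end{equation}
and put $\bar K_0=K_0$, $\bar P_k=\Pi(\bar K_k)$ and $\bar K_{k+1}=g(\bar K_k)$.

\subsection{Sub-optimality and Stability Analysis}

\noindent\textbf{Theorem 1:} \textit{Let Assumptions 1--3 hold. There are constants $c,\delta^*>0$, depending only on the coefficient matrices, $Q$, $R$, $K_0$, $\mu$ and the intervals $\mathcal T_i$, such that the following hold whenever $\sigma>0$ and $\delta:=\epsilon/\sigma\le\delta^*$.
\begin{enumerate}
\item[(i)] Every update of Algorithm 1 is unique, the iteration converges, and
\[
\norm{P_\infty-\bar P}+\norm{K_\infty-\bar K}\le c\delta,\qquad
\sup_k\big(\norm{P_k-\bar P_k}+\norm{K_k-\bar K_k}\big)\le c\delta.
\]
\item[(ii)] For each $k=0,1,\dots,\infty$, the policy $u=-K_ky$ exponentially stabilizes \eqref{eq:plant}.
\item[(iii)] Under $u=-K_\infty y$, we have $|J-\bar J|\le c\delta\norm{x_0}^2$ for every $x_0$.
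\end{enumerate}}

Set $w=y-\epsilon Hz$. Subtracting $H$ times the second equation of \eqref{eq:plant} from the first gives $\dot w=A_sy+B_su$. Hence, for every symmetric $P$,
\begin{equation}\label{eq:key}
\frac{d}{dt}\,w^TPw=2y^TP(A_sy+B_su)-2\epsilon(Hz)^TP(A_sy+B_su).
\end{equation}
We first apply this identity to the data.

\medskip\noindent\textbf{Lemma 1:} \textit{Under Assumptions 1 and 3, the signals $y,z,u_0$ are bounded on $[0,t_f]$ uniformly in $\epsilon$. Moreover, $\sigma\le C$ and $\norm{\cE}\le C\epsilon$.}

\smallskip\noindent\textit{Proof:} Let $p(t)=\max_{[0,t]}\norm y$. The kernel $\epsilon^{-1}e^{A_{22}t/\epsilon}$ has a finite $L^1(0,\infty)$ norm that does not depend on $\epsilon$. Variation of constants therefore gives $\norm{z(t)}\le C(1+p(t))$. The equation for $y$ then gives $p(t)\le\mu+C\int_0^t(1+p)$, so Gronwall's inequality bounds $y$, and with it $z$, $u_0$ and $\sigma$. Finally, integrate \eqref{eq:key} over $\mathcal T_i$ and use $|w^TPw-y^TPy|\le C\epsilon\norm P$ at the endpoints. \qed

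\medskip
The next two statements concern the iteration alone.

\medskip\noindent\textbf{Lemma 2 \citep{kleinman}:} \textit{Under Assumption 2, $g(\Omega)\subset\Omega$ and $(\bar P_k,\bar K_k)\to(\bar P,\bar K)$. Near $\bar K$ we have $\Pi(K)-\bar P=O(\norm{K-\bar K}^2)$, so $g(\bar K)=\bar K$ and $Dg(\bar K)=0$.}

\smallskip\noindent\textit{Proof:} Appendix A.

\medskip\noindent\textbf{Proposition 1:} \textit{Under Assumption 2, there are a compact set $\cK\subset\Omega$ and constants $c_0,\eta_0>0$, depending only on $A_s,B_s,Q,R,K_0$, with the following property. Run Algorithm 1 on any bounded measurable signals $y,u_0$ for which $\sigma>0$ and $\eta:=\norm{\cE}/\sigma\le\eta_0$. Then every update is unique, every $K_k$ lies in $\cK$, the iteration converges, and}
\[
\norm{P_k-\bar P_k}+\norm{K_k-\bar K_k}\le c_0\eta\qquad\text{for all }k.
\]

\noindent\textit{Proof:} Appendix B.

\medskip
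Applying \eqref{eq:key} to the closed loop gives the last ingredient.

\medskip\noindent\textbf{Lemma 3:} \textit{Let Assumption 1 hold and let $\cK\subset\Omega$ be compact. There is $\epsilon^*>0$ such that, for all $\epsilon\le\epsilon^*$ and $K\in\cK$, the policy $u=-Ky$ exponentially stabilizes \eqref{eq:plant} and $|J-y_0^T\Pi(K)y_0|\le C\epsilon\norm{x_0}^2$.}

\smallskip\noindent\textit{Proof:} Appendix C.

\medskip\noindent\textit{Proof of Theorem 1:} Lemma 1 gives $\eta\le C\delta$ and $\epsilon\le C\delta$. For small $\delta^*$, both Proposition 1 and Lemma 3 therefore apply. Proposition 1 gives (i), where the bound on the limits follows by letting $k\to\infty$. Lemma 3 gives (ii). It also gives (iii), because $\norm{\Pi(K_\infty)-\bar P}\le C\norm{K_\infty-\bar K}$ by the smoothness of $\Pi$ on $\Omega$. \qed

\medskip
The original $O(\epsilon)$ statement is the case of a fixed input that excites the slow subsystem. The ideal design of \citet{mbc}, which learns from $y_s$, presupposes such an input.

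\medskip\noindent\textbf{Corollary 1:} \textit{Let Assumptions 1 and 2 hold. Fix $x(0)$ and a bounded measurable $u_0$ such that $(y_s,u_0)$ satisfies the rank condition. Then, for all sufficiently small $\epsilon$, Algorithm 1 converges, all its gains stabilize \eqref{eq:plant}, and its limit satisfies \eqref{eq:goal}.}

\smallskip\noindent\textit{Proof:} The difference $v=w-y_s$ satisfies $\dot v=A_sv+\epsilon A_sHz$ with $v(0)=-\epsilon Hz(0)$. Since $z$ is bounded, $y-y_s=v+\epsilon Hz=O(\epsilon)$ on $[0,t_f]$. Thus $\sigma=\sigma_s+O(\epsilon)$, where $\sigma_s>0$ is computed from $y_s$. Apply Theorem 1. \qed

\medskip\noindent\textbf{Remark 1: (Finite stopping)} In practice one stops when $\norm{P_k-P_{k-1}}<\gamma$, which happens eventually by (i). The output $(P_k,K_{k+1})$ is then within $C(\delta+\gamma)$ of $(\bar P,\bar K)$. By (i) and \eqref{eq:klein}, it suffices to check that $\norm{\bar P_k-\bar P}\le C\norm{\bar P_k-\bar P_{k-1}}$ for all $k\ge1$. For large $k$ this holds because Lemma 2 gives $\norm{\bar P_k-\bar P}\le\frac12\norm{\bar P_{k-1}-\bar P}$. For the finitely many other $k$, note that $\bar P_k=\bar P_{k-1}$ makes the sequence constant from then on, so that $\bar P_k=\bar P$.

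\medskip\noindent\textbf{Remark 2: (Choice of $Q$)} Theorem 3 of \citet{mbc} asks that $\lambda_{\min}(Q)$ be large enough to dominate an $O(\epsilon)$ term. Part (ii) holds for every $Q$ allowed by Assumption 2, once $\epsilon$ is small enough for that $Q$. At a fixed $\epsilon$, enlarging $Q$ can destroy stability (Section 6.2).

\section{Reduced-Dimensional Output Feedback RL}

Proposition 1 does not require the signals to come from \eqref{eq:plant}, so it also applies to an estimate $\hat y=y+e$. We take a bound on $e$ as a hypothesis and do not analyze any particular observer.

\medskip\noindent\textbf{Theorem 2:} \textit{Let Assumptions 1--3 hold, and let $e$ be measurable with $\norm e\le b\le1$ on the intervals $\mathcal T_i$. Run Algorithm 1 and compute $\sigma$ with $\hat y$ in place of $y$. Then parts (i) and (ii) of Theorem 1 hold with $\delta=(\epsilon+b)/\sigma$, for suitable $c$ and $\delta^*$. Under $u=-K_k\hat y$, $k\le\infty$, a bounded error gives a bounded state, and $\limsup_{t\to\infty}\norm x$ is at most a constant times $\limsup_{t\to\infty}\norm e$. This last constant depends on the closed loop.}

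\smallskip\noindent\textit{Proof:} The signals are bounded, so replacing $y$ by $\hat y$ changes $\cD$ and $\cE$ by $O(b)$. Hence $\sigma\le C$ and $\norm{\cE}\le C(\epsilon+b)$, and the proof of Theorem 1 applies. Under $u=-K_ky-K_ke$, the plant is an exponentially stable linear system driven by $e$. \qed

\medskip
Under the excitation hypothesis of Corollary 1, we have $\sigma=\sigma_s+O(\epsilon+b)$, so the errors are $O(\epsilon+b)$. This gives Proposition 1 of \citet{mbc}. It also gives their Theorem 4 in the sense explained after its statement, namely convergence to a neighborhood of the origin. The state tends to zero if $e$ does.

\section{Block-decentralized Multi-agent RL}

Consider a clustered consensus network in which cluster $\alpha$ has average state $y^\alpha$ and a common input $u^\alpha$. Stack these into $y$ and $u$, and let $z$ collect the differences within clusters. In the original time scale, the model of \citet[Appendix C]{mbc} has the form
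\begin{equation}\label{eq:net}
\dot y^\alpha=Fy^\alpha+B^\alpha u^\alpha+\epsilon G^\alpha x,\qquad \dot z=A_fz+B_fu+\epsilon G_fx,
\end{equation}
with fixed coefficient matrices and $x=(y,z)$. Each cluster runs Algorithm 1 on its own signals $(y^\alpha,u_0^\alpha)$, with weights $Q^\alpha,R^\alpha$. A superscript $\alpha$ marks the objects of Sections 2 and 3 formed with $(F,B^\alpha)$ in place of $(A_s,B_s)$.

\medskip\noindent\textbf{Theorem 3:} \textit{Suppose that $A_f$ is Hurwitz, that Assumption 2 holds for every cluster, and that Assumption 3 holds for \eqref{eq:net}. Let $\sigma=\min_\alpha\sigma^\alpha>0$. If $\delta=\epsilon/\sigma$ is sufficiently small, then part (i) of Theorem 1 holds in every cluster. The policies $u^\alpha=-K_k^\alpha y^\alpha$, $k\le\infty$, exponentially stabilize \eqref{eq:net}, and the limiting policy satisfies $|J^\alpha-\bar J^\alpha|\le C\delta\norm{x_0}^2$.}

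\smallskip\noindent\textit{Proof:} Gronwall's inequality bounds the signals on $[0,t_f]$, so $\epsilon\le C\delta$. By \eqref{eq:net},
\[
\cE^\alpha(P)_i=2\epsilon\int_{\mathcal T_i}(y^\alpha)^TPG^\alpha x\,dt.
\]
Thus $\norm{\cE^\alpha}\le C\epsilon$, and Proposition 1 gives (i), with gains in compact sets $\cK^\alpha$. For such gains, the closed-loop matrix at $\epsilon=0$ is block triangular with Hurwitz diagonal blocks. By compactness it remains Hurwitz for small $\epsilon$, uniformly in the gains. The Lyapunov equation then shows that the matrix of the quadratic form $x_0\mapsto J^\alpha$ is smooth in $\epsilon$ and the gains. At $\epsilon=0$ and $K^\alpha=\bar K^\alpha$, this form equals $\bar J^\alpha$. \qed

\medskip
For a fixed input that excites each decoupled cluster, $\sigma$ has a positive limit as $\epsilon\to0$. Theorems 6 and 7 of \citet{mbc} follow for such inputs.

\section{Examples}

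Both examples have $A_s=-1$, $B_s=1$, $R=1$, $u_0\equiv1$, $\mathcal T_1=[0,1]$ and $\mathcal T_2=[1,2]$.

\subsection{The rank condition on the measured data is not enough}

Take $\dot y=-y+z+u$ and $\epsilon\dot z=-z$, with $y(0)=z(0)=1$ and $Q=3$. Then $\bar P=\bar K=1$. Here $y_s\equiv1$, so the slow subsystem is not excited, while
\[
y=1+\frac{\epsilon}{1-\epsilon}\big(e^{-t}-e^{-t/\epsilon}\big).
\]
Let $a_i=\int_{\mathcal T_i}e^{-t}dt$. Up to $O(\epsilon^2)$ errors in the coefficients,
\[
\cD(S,N)_i=(1+2\epsilon a_i)S+2(1+\epsilon a_i)N,\qquad \cE(P)=(2\epsilon P,\,0).
\]
Thus $\det\cD=2\epsilon(a_1-a_2)+O(\epsilon^2)$, and the measured data satisfy the rank condition for all small $\epsilon>0$.

Suppose that the updates are unique and converge to $(P,K)$. There are two equations and two unknowns, so \eqref{eq:reg} holds exactly at every step and in the limit. It reads $\cD(S,N)+\cE(P)=0$, with $S=3-2P-K^2$ and $N=P-K$. Subtracting the two equations and dividing by $2\epsilon$ gives
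\[
(a_1-a_2)(S+N)+P=O(\epsilon)\,(|S|+|N|+|P|).
\]
If $(P,K)\to(1,1)$ as $\epsilon\to0$, the left side tends to $1$ and the right side to $0$. Hence \eqref{eq:goal} cannot hold.

\subsection{The admissible $\epsilon$ depends on $Q$}

Take $\dot y=-y+2z-u$ and $\epsilon\dot z=-z+u$, with $x(0)=0$ and the stabilizing gain $K_0=0$. Since $y_s=1-e^{-t}$ is increasing, the ratios $\int_{\mathcal T_i}y_s^2\big/\int_{\mathcal T_i}y_s$ differ, so Corollary 1 applies. For $Q=1$ we have $\bar K_1=1/2$. Fix any $\epsilon$ small enough that $K_1\ge1/4$ for this weight. When $K=0$, the solution of \eqref{eq:reg} is linear in $Q$, so $K_1\ge Q/4$ for all $Q>0$. The closed-loop matrix has trace $K_1-1-1/\epsilon$. It is therefore unstable for $Q>4(1+1/\epsilon)$.

\section{Conclusion}

The guarantees for reduced-dimensional RL depend on the data through one quantity, the ratio of the energy-balance defect to the level of excitation. When this ratio is small, the learning update is close to Kleinman's update in value and in derivative, and it converges to a nearby gain. Under the stated stability and boundedness assumptions, the defect is $O(\epsilon)$ for the state-feedback and decentralized designs, and $O(\epsilon+b)$ for output feedback with estimation error $b$.

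\appendix

\section{Proof of Lemma 2}

Fix $K\in\Omega$, and put $L=g(K)$ and $X_K=\Pi(K)-\bar P$, so that $L-\bar K=R^{-1}B_s^TX_K$. Completing the square gives
\[
\cL_M(P)+Q+[M]=\Ric(P)+[M-R^{-1}B_s^TP]
\]
for every gain $M$ and symmetric $P$. In particular, $\Ric(\Pi(K))=-[K-L]$. Subtracting the case $P=\bar P$ from the case $P=\Pi(K)$, we get
\begin{equation}\label{eq:square}
\cL_M(X_K)=[M-L]-[K-L]-[M-\bar K].
\end{equation}
We use three values of $M$.

\textit{$M=K$.} This gives $\cL_K(X_K)=-[K-\bar K]$. Hence $X_K\succeq0$, and $X_K=O(\norm{K-\bar K}^2)$ near $\bar K$.

\textit{$M=L$.} Suppose that $(A_s-B_sL)v=\lambda v$ with $v\ne0$ and $\operatorname{Re}\lambda\ge0$. Then
\[
0\le2(\operatorname{Re}\lambda)\,v^*X_Kv=-v^*\big([K-L]+[L-\bar K]\big)v.
\]
This forces $Kv=Lv$, so $\lambda$ is an eigenvalue of $A_s-B_sK$, a contradiction. Thus $L\in\Omega$. Subtracting $\cL_L(X_L)=-[L-\bar K]$ from \eqref{eq:square} gives $\cL_L(X_K-X_L)=-[K-L]$, so $X_L\preceq X_K$.

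\textit{$M=\bar K$.} By the above, $X_{\bar K_k}$ decreases to some $X\succeq0$, and $\bar K_k\to\bar K+E$ with $E=R^{-1}B_s^TX$. Put $K=\bar K_k$ in \eqref{eq:square} and let $k\to\infty$. We get $\cL_{\bar K}(X)=[E]\succeq0$, so $X\preceq0$. Therefore $X=0$ and $E=0$. \qed

\section{Proof of Proposition 1}

By Lemma 2, the set $\{\bar K,\bar K_0,\bar K_1,\dots\}$ is a compact subset of $\Omega$. Let $\cK$ be its closed $\rho$-neighborhood, and let $\cB\subset\cK$ be the closed ball of radius $\rho$ about $\bar K$. Choose $\rho>0$ so small that $\cK\subset\Omega$ and $\norm{Dg}\le1/4$ on $\cB$. All constants below depend only on $A_s,B_s,Q,R,K_0$.

\medskip\noindent\textit{One update.} Write $\xi=(P,L)$, $\cE\xi=\cE(P)$, $\xi_K=(\Pi(K),g(K))$ and
\[
\Lambda_K\xi=\big(A_s^TP+PA_s-K^TRL-L^TRK,\;\;B_s^TP-RL\big).
\]
By \eqref{eq:DE}, the vector of left sides in \eqref{eq:reg} is $\cD\big(\Lambda_K\xi+(Q+[K],0)\big)+\cE\xi$. The argument of $\cD$ vanishes exactly when $L=R^{-1}B_s^TP$ and $\cL_K(P)+Q+[K]=0$. For $K\in\Omega$, the only solution is $\xi=\xi_K$. Hence $\Lambda_K$ is invertible, and the vector of left sides equals
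\[
Z_K\Lambda_K(\xi-\xi_K)+\cE\xi_K,\qquad Z_K:=\cD+\cE\Lambda_K^{-1}.
\]
Dividing all equations by $\sigma$ does not change the least-squares solution, so we may take $\sigma=1$ and $\norm{\cE}=\eta$. On $\cK$, the functions $\Lambda_K^{-1}$ and $\xi_K$ are bounded together with their derivatives. For small $\eta$, the smallest singular value of $Z_K$ is therefore at least $1/2$. The least-squares solution is then unique, and equals
\begin{equation}\label{eq:formula}
\big(\hat\Pi(K),\hat g(K)\big):=\xi_K-\Lambda_K^{-1}Z_K^\dagger\,\cE\,\xi_K.
\end{equation}
We have $\norm{Z_K^\dagger}\le2$. Differentiating $Z^\dagger=(Z^TZ)^{-1}Z^T$ gives
\[
dZ^\dagger=(Z^TZ)^{-1}dZ^T(I-ZZ^\dagger)-Z^\dagger\,dZ\,Z^\dagger,
\]
whose norm is at most $8\norm{dZ}$, and $dZ=\cE\,d(\Lambda_K^{-1})$. So every factor in the last term of \eqref{eq:formula} is bounded together with its derivative, and the constant factor $\cE$ has norm $\eta$. Consequently,
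\begin{equation}\label{eq:C1}
\norm{\hat\Pi-\Pi}+\norm{\hat g-g}+\norm{D\hat g-Dg}\le C\eta\qquad\text{on }\cK.
\end{equation}

\noindent\textit{All updates.} For small $\eta$, \eqref{eq:C1} gives $\norm{D\hat g}\le1/2$ on $\cB$ and $\norm{\hat g(\bar K)-\bar K}\le\rho/2$. Thus both $g$ and $\hat g$ are contractions of $\cB$ into itself. Put $d_k=\norm{K_k-\bar K_k}$, so that $d_0=0$. Since $K_{k+1}=\hat g(K_k)$, \eqref{eq:C1} and the mean value inequality give
\begin{equation}\label{eq:rec}
d_{k+1}\le\ell\,d_k+C\eta.
\end{equation}
We may take $\ell=\max_{\cK}\norm{Dg}$ if $d_k\le\rho$, and $\ell=1/4$ if $K_k,\bar K_k\in\cB$.

Fix $k_0$ with $\norm{\bar K_{k_0}-\bar K}\le\rho/2$. For small $\eta$, using \eqref{eq:rec} $k_0$ times gives $d_k\le C\eta\le\rho/2$ for all $k\le k_0$. Hence $K_{k_0}\in\cB$, and both sequences stay in $\cB$ from then on. The contraction principle shows that $K_k$ converges, and \eqref{eq:rec} with $\ell=1/4$ gives $d_k\le C\eta$ for all $k$. Finally, $P_k=\hat\Pi(K_k)$ converges by continuity, and $\norm{P_k-\bar P_k}\le C\eta+Cd_k$ by \eqref{eq:C1}. \qed

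\section{Proof of Lemma 3}

Let $Y,W\succ0$ solve $\cL_K(Y)=-I$ and $A_{22}^TW+WA_{22}=-I$. The matrix $Y$ is bounded for $K\in\cK$. For $\theta\in(0,1]$, the function $V=w^TYw+\theta\epsilon\,z^TWz$ is a positive definite quadratic form in $x$. Under $u=-Ky$, equations \eqref{eq:plant} and \eqref{eq:key} give
\[
\dot V\le-\norm y^2-\theta\norm z^2+C_1(\epsilon+\theta)\norm y\norm z,
\]
where $C_1\ge1$ is independent of $\epsilon$, $\theta$ and $K\in\cK$. Take $\epsilon^*=\theta=1/(4C_1^2)$. For $\epsilon\le\epsilon^*$, the last term is at most $\frac12\norm y^2+\frac\theta2\norm z^2$, so $\dot V\le-\frac\theta2\norm x^2$. This proves exponential stability, and also
\[
\int_0^\infty\norm x^2dt\le\frac{2V(0)}{\theta}\le C\norm{x_0}^2.
\]
Now take $P=\Pi(K)$ in \eqref{eq:key}. By \eqref{eq:klein}, its right side equals $-y^T(Q+[K])y$ up to an error of at most $C\epsilon\norm x^2$. Integrating over $[0,\infty)$ gives $|J-w(0)^T\Pi(K)w(0)|\le C\epsilon\norm{x_0}^2$. Since $w(0)=y_0-\epsilon Hz_0$, the lemma follows. \qed

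\end{document}
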